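# Sharp Fusion Thresholds for Overspecified Latent Block Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Co-clustering an $n\times d$ expression matrix requires the numbers of row and column clusters, which are rarely known. Cai, Chen, Fang and Lin (2026) fit an overspecified Gaussian latent block model and fuse its clusters. They state that every tuning parameter with $(nd)^{-1}\ll\gamma\ll(nd)^{-1/2}$ recovers the block structure.

We compute the limiting probability of recovery when the rows are overspecified and $\ln d\asymp\ln n$. With $q$ surplus row clusters, $L_0\ge2$ column clusters and $\gamma=d^{-1}n^{-1/2-\tau/4}$, $0\le\tau\le1$, it equals $(1-\tau^{L_0})^q$. This corrects the stated range and gives a necessary and sufficient tuning condition. We then add pruning and refitting. For arbitrary fixed overspecification of both rows and columns, the resulting estimator recovers the numbers of clusters, has exponentially small misclassification, and estimates means and variances as well as an oracle that knows the labels. It requires only $\min(n,d)\to\infty$ and allows dependent labels.

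## 1 Introduction

A spatial transcriptomics experiment records the expression of $d$ genes at $n$ spots of a tissue. Grouping spots and genes at the same time links tissue domains to gene modules. The latent block model (LBM) of Govaert and Nadif (2003) is a standard tool for this task, and it is usually fitted by variational EM (VEM).

Most theory assumes that the numbers of clusters are known. Brault, Keribin and Mariadassou (2020) prove asymptotic normality of the variational estimator for independent labels when $\ln n=o(d)$ and $\ln d=o(n)$. Zhao, Hao and Zhu (2024) prove label consistency in a Poisson model. Optimal error exponents for networks are obtained by Zhou and Amini (2020) and, for VEM, by Liu, Wang and Yue (2026). The numbers of clusters can be estimated from gaps in the margins (Brault and Channarond, 2016) or by cross-validation (Yang, Chen and Yang, 2026).

Another approach fits too many clusters and then simplifies the fit. For one-way mixtures, see Manole and Khalili (2021), Guha, Ho and Nguyen (2021) and Do et al. (2024). Cai et al. (2026) bring this approach to the Gaussian LBM under the growth condition above. Their Theorem 4.1 asserts that all working clusters have non-vanishing proportions and $\sqrt{nd}$-consistent centers. Their Theorem 4.2 asserts that fusion with $(nd)^{-1}\ll\gamma\ll(nd)^{-1/2}$ gives the true numbers of clusters, super-polynomially small misclassification and asymptotically normal means.

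We make three contributions.

1. We find the limit law of the overspecified fit when the rows are overspecified. Each surplus cluster has a random mass between $n^{1/4}$ and $n^{1/2}$, and its center has error of order $\sqrt{\ln n/d}$. Parts (ii) and (iii) of Theorem 4.1 of Cai et al. therefore fail.
2. For their fusion procedure in the same setting, we compute the limiting recovery probability and give necessary and sufficient conditions on $\gamma$. When $n=d$, their range starts at $n^{-2}$. The correct threshold is $n^{-3/2+o(1)}$, and below $n^{-7/4}$ the recovery probability tends to zero.
3. After pruning and refitting, the conclusions of their Theorem 4.2 hold in a stronger form for all fixed working numbers of clusters. We remove their growth condition, which is also that of Brault et al. (2020). In particular, normality holds at aspect ratios where many labels cannot be recovered.

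The first result is related to Hartigan's (1985) observation that the likelihood ratio of a normal mixture diverges. Bickel and Chernoff (1993) and Liu and Shao (2004) analyze one surplus univariate component. From that work we take the approximation by a stationary Gaussian process and the critical radius $\sqrt{(\ln n)/2}$. Le et al. (2026) give weak limits for overfitted mixtures with a fixed kernel, whereas our standardized parameter space grows with $d$. Pruning follows the truncation idea of Guha et al. (2021).

Section 2 gives the model, Section 3 the estimators and Section 4 the results. Section 5 concludes. All proofs are in the Supplementary Material below.

## 2 Methodology

Let $z_i\in[K_0]$ and $w_j\in[L_0]$ be the true labels. Given the labels, the entries are independent and
$$x_{ij}\sim N(\mu^*_{z_iw_j},\lambda^*_{z_iw_j}).$$
Write $\theta=(\mu,\lambda)$, and let $f(x;\theta)$ be the normal density. The class sizes are $n_a$ and $d_b$, with proportions $\pi_a^*=n_a/n$ and $\rho_b^*=d_b/d$. The *oracle estimator* $\theta^\circ_{ab}=(\mu^\circ_{ab},\lambda^\circ_{ab})$ is the sample mean and variance of the true block $(a,b)$.

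### 2.1 Variational Likelihood

With $K$ row clusters, $L$ column clusters and soft assignments $s,t$, the variational objective is
$$\mathcal J(s,t,\Theta)=\sum_{i,j,k,l}s_{ik}t_{jl}\ln f(x_{ij};\theta_{kl})-\sum_{i,k}s_{ik}\ln\frac{s_{ik}}{\pi_k}-\sum_{j,l}t_{jl}\ln\frac{t_{jl}}{\rho_l}.$$
It is unbounded when a block can shrink to one entry with vanishing variance. We therefore restrict each $\theta_{kl}$ to an arbitrary fixed box $\Omega=[-\mu_{\max},\mu_{\max}]\times[\lambda_{\min},\lambda_{\max}]$ with $\lambda_{\min}>0$. The probability vectors $\pi,\rho$ are unrestricted.

Put $R_{ak}=n^{-1}\sum_{i:z_i=a}s_{ik}$, and define $R'_{bl}$ from $t$ in the same way. Following Zhang and Amini (2021) and Cai et al. (2026), let
$$\mathrm M_{\rm row}(s)=\min_g\sum_k\sum_{a\ne g(k)}R_{ak},$$
where $g$ ranges over surjections $[K]\to[K_0]$. Define $\mathrm M_{\rm col}(t)$ likewise.

### 2.2 Penalized Fusion

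Given a pilot fit $(\hat s,\hat t,\hat\Theta)$, the criterion of Cai et al. (2026) is
$$\mathcal Q=-\frac1{nd}\sum_{i,j,k,l}\hat s_{ik}\hat t_{jl}\ln f(x_{ij};\theta_{kl})+\mathcal P(\mu),$$
$$\mathcal P(\mu)=\gamma\sqrt L\sum_{k<k'}\frac{\|\mu_{k\cdot}-\mu_{k'\cdot}\|}{\|\hat\mu_{k\cdot}-\hat\mu_{k'\cdot}\|}+\gamma\sqrt K\sum_{l<l'}\frac{\|\mu_{\cdot l}-\mu_{\cdot l'}\|}{\|\hat\mu_{\cdot l}-\hat\mu_{\cdot l'}\|}.$$
A zero denominator is read as an equality constraint.

## 3 Estimation

**Step I. VEM.** Let $(\hat s,\hat t,\hat\Theta)$ maximize $\mathcal J$. It is a fixed point of the VEM updates. The E-step sets
$$s_{ik}\propto\pi_kA_{ik},\qquad \ln A_{ik}=\sum_{j,l}t_{jl}\ln f(x_{ij};\theta_{kl}),$$
and then updates $t$ symmetrically. The M-step sets $\pi_k=n^{-1}\sum_is_{ik}$ and $\rho_l=d^{-1}\sum_jt_{jl}$, and maximizes over each $\theta_{kl}$. An interior maximizer is the weighted sample mean and variance.

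**Step II. Penalized fusion.** Minimize $\mathcal Q$. Let $\tilde K$ and $\tilde L$ be the numbers of distinct rows and columns of the minimizer $\tilde\mu$. Give each fused cluster its members' total assignments and the variances of its heaviest member. One E-step then gives $\tilde s,\tilde t$.

These two steps are the estimator of Cai et al. (2026) before its spatial adjustment. Our modification replaces Step II by the next two steps. Put $\nu=1/n+1/d$.

**Step II′. Pruned fusion.** Discard the working row and column clusters whose proportion is below $\kappa=\sqrt{\nu/\gamma}$. Minimize $\mathcal Q$ over the others, and define $\tilde K,\tilde L$ as before.

**Step III. Refitting.** Add up $\hat s$ and $\hat t$ within fused clusters, and give the discarded mass to the first cluster. Run VEM from these assignments, beginning with an M-step. Let $(\check s,\check t,\check\Theta)$ be any limit point.

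## 4 Theoretical Properties

We write "w.h.p." for "with probability tending to one", and use these conditions.

- **(C1)** The integers $K\ge K_0$, $L\ge L_0$ and the array $\theta^*$ are fixed. Each $\theta^*_{ab}$ is interior to $\Omega$, and $\pi_a^*,\rho_b^*\ge c_0$ for a constant $c_0>0$.
- **(C2)** No two rows and no two columns of $\mu^*$ coincide.
- **(C3)** $n\wedge d\to\infty$.
- **(C4)** $L=L_0\ge2$, $q:=K-K_0\ge1$ and $\ln d\asymp\ln n$.

We treat the labels as deterministic. By conditioning, the results extend to any label distribution under which (C1) holds w.h.p. This includes independent labels. It also includes Potts labels on a lattice at any fixed positive temperature, because each color has conditional probability bounded below at every spot. Condition (C4) is used only in Sections 4.1 and 4.2.

### 4.1 Theoretical Properties of VEM Estimators

**Theorem 4.1.** *Assume (C1)–(C4). After relabeling the clusters, there is a map $g:[K]\to[K_0]$ with $g(a)=a$ for $a\le K_0$ such that the following hold. The surplus clusters $k>K_0$ are listed in uniformly random order.*

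*(i) For some $c>0$, w.h.p. $\mathrm M_{\rm row}(\hat s)\le e^{-cd}$ and $\mathrm M_{\rm col}(\hat t)\le e^{-cn}$. For $a\le K_0$, $\hat\mu_{ab}=\mu^\circ_{ab}+o_p((nd)^{-1/2})$.*

*(ii) For $k>K_0$, define*
$$U_k=\sqrt{\frac2{\ln n}}\left(\sqrt{d_b}\,\frac{\hat\mu_{kb}-\mu^*_{g(k)b}}{\sqrt{\lambda^*_{g(k)b}}},\ \sqrt{d_b}\,\frac{\hat\lambda_{kb}-\lambda^*_{g(k)b}}{\sqrt2\,\lambda^*_{g(k)b}}\right)_{b\le L_0}.$$
*The pairs $(g(k),U_k)$ converge jointly in law to $q$ independent uniform points of $[K_0]\times\{u\in\mathbb R^{2L_0}:|u|\le1\}$.*

*(iii) For $k>K_0$, $\ \sum_i\hat s_{ik}=n^{1/2-|U_k|^2/4+o_p(1)}$.*

Each true class thus has one working cluster that behaves like the oracle. The surplus clusters have vanishing proportions, and their centers do not become more accurate as $n$ grows for a given $d$.

### 4.2 Theoretical Properties of Penalized Fusion

**Theorem 4.2.** *Assume (C1)–(C4), and apply Steps I and II with $\gamma\to0$. Define $\tau_n$ by $\gamma=d^{-1}n^{-1/2-\tau_n/4}$, and put $\bar\tau_n=\min\{1,\max(0,\tau_n)\}$.*

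*(i) The recovery probability satisfies*
$$\mathbb P(\tilde K=K_0,\ \tilde L=L_0)=\big(1-\bar\tau_n^{\,L_0}\big)^{K-K_0}+o(1).$$
*In particular, it tends to one if and only if $\limsup\tau_n\le0$.*

*(ii) Suppose $\limsup\tau_n\le0$. Then w.h.p. $\mathrm M_{\rm row}(\tilde s)\le e^{-cd}$ and $\mathrm M_{\rm col}(\tilde t)\le e^{-cn}$. The fused centers satisfy $\sqrt{nd}(\tilde\mu-\mu^\circ)\to0$ in probability if and only if $\sqrt{nd}\,\gamma\to0$.*

The exact range for recovery with oracle accuracy is therefore
$$d^{-1}n^{-1/2-o(1)}\le\gamma=o\big((nd)^{-1/2}\big).$$
For example, $n=d$ and $\gamma=n^{-9/5}$ satisfy the hypotheses of Theorem 4.2 of Cai et al. (2026). Here $\tau_n=6/5$, so the recovery probability tends to zero.

### 4.3 Improvement by Pruning and Refitting

**Theorem 4.3.** *Assume only (C1)–(C3). Apply Steps I, II′ and III with $\gamma\to0$ and $(n\wedge d)\gamma\to\infty$. Then, for some $c>0$:*

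*(i) $\mathbb P(\tilde K=K_0,\ \tilde L=L_0)\to1$.*

*(ii) W.h.p. $\mathrm M_{\rm row}(\check s)\le e^{-cd}$ and $\mathrm M_{\rm col}(\check t)\le e^{-cn}$.*

*(iii) After relabeling, $\sqrt{nd}\,\|\check\theta-\theta^\circ\|=O_p(e^{-c(n\wedge d)})$. Consequently the $2K_0L_0$ variables*
$$\sqrt{n_ad_b}\,\frac{\check\mu_{ab}-\mu^*_{ab}}{\sqrt{\lambda^*_{ab}}},\qquad \sqrt{n_ad_b}\,\frac{\check\lambda_{ab}-\lambda^*_{ab}}{\sqrt2\,\lambda^*_{ab}}$$
*converge jointly to independent standard normals.*

*The same conclusions hold for any pilot that ends with an M-step and satisfies $\mathcal J\ge\max\mathcal J-C_0(n+d)$ for a fixed $C_0$.*

The choice $\gamma=(n\wedge d)^{-1/2}$ is always admissible. When $\ln n=o(d)$ and $\ln d=o(n)$, the bounds in (ii) are $o((nd)^{-\delta})$ for every $\delta>0$, which is the rate stated by Cai et al. When $d=o(\ln n)$, normality cannot be derived from exact label recovery. It holds because the errors of the soft assignments cancel in expectation.

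## 5 Conclusion

Surplus clusters in a variational LBM fit are attracted by sparse fluctuations of the noise, and this raises the amount of fusion needed to remove them. We have located the threshold and computed the whole transition. Pruning and refitting give oracle inference at every aspect ratio.

Two limitations remain. For the unmodified procedure, we do not determine the threshold when both $K>K_0$ and $L>L_0$; that case is covered only by Theorem 4.3. Also, our results concern maximizers or near-maximizers of $\mathcal J$. We do not show that VEM reaches them from an arbitrary start.

## Supplementary Material

Constants $c,C>0$ do not depend on $n,d$ and may change between lines. Write $\ln f(x;\theta)=\eta(\theta)\cdot T(x)+\text{const}(\theta)$ with $T(x)=(x,x^2)$, and put $E_{ij}=T(x_{ij})-\mathbb ET(x_{ij})$. On $\Omega$, the map $\eta$ is Lipschitz and $\mathrm{KL}(\theta,\theta')\asymp|\theta-\theta'|^2$.

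### S.1 Three preliminary lemmas

These lemmas use only (C1)–(C3).

**Lemma 1.** *W.h.p. the following hold.*

*(a) For all $s\in[0,1]^n$ and $t\in[0,1]^d$,*
$$\Big|\sum_{i,j}s_it_jE_{ij}\Big|\le C\sqrt{\|s\|_1\|t\|_1(n+d)}+C(n+d).$$

*(b) Every point with $\mathcal J\ge\max\mathcal J-C_0(n+d)$ satisfies*
$$D:=\sum_{a,k,b,l}R_{ak}R'_{bl}|\theta_{kl}-\theta^*_{ab}|^2\le C\nu.\tag{1}$$
*The map $g_r(k)=\arg\max_aR_{ak}$ is onto, and $R_{ak}\le C\nu$ for $a\ne g_r(k)$. The same holds for the column map $g_c$.*

*Proof.* For binary $s,t$, part (a) follows from Bernstein's inequality and a union bound over $2^{n+d}$ pairs. For general $s,t$, round the coordinates independently and apply Jensen's inequality.

For (b), compare with the value of $\mathcal J$ at the truth. The two entropy terms are always nonpositive, and at the truth they are $O(n+d)$. Hence
$$\sum_{i,j,k,l}s_{ik}t_{jl}\ln\frac{f(x_{ij};\theta_{kl})}{f(x_{ij};\theta^*_{z_iw_j})}\ge-C(n+d).$$
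Applying (a) for each $(a,k,b,l)$ bounds the left side by $nd(-cD+C\sqrt{D\nu}+C\nu)$. This proves (1).

For each $b$, choose $l(b)$ with $R'_{bl(b)}\ge c_0/L$. Then $R_{ak}|\theta_{kl(b)}-\theta^*_{ab}|^2\le C\nu$ for all $a,b,k$. By (C2), $\min(R_{ak},R_{a'k})\le C\nu$ whenever $a\ne a'$. Since $\max_kR_{ak}\ge c_0/K$, the remaining claims follow. ∎

We call the heaviest cluster in $g_r^{-1}(a)$ the *main* cluster of class $a$, and similarly for columns. Main clusters have proportions at least $c$.

**Lemma 2.** *There are $\epsilon_0,c>0$ and events "row $i$ is typical", each depending only on row $i$ and failing with probability at most $Ce^{-cd}$, with the following property. Let $t$ have $L_0$ columns and $\sum_j(1-t_{jw_j})\le\epsilon_0d$. Let $\theta_{k\cdot},\theta_{k'\cdot}$ be within $\epsilon_0$ of $\theta^*_{a\cdot},\theta^*_{a'\cdot}$, where $a\ne a'$. Then $A_{ik'}\le e^{-cd}A_{ik}$ for every typical row of class $a$. The symmetric statement holds for columns.*

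*Proof.* Put $\Lambda_i(a)=\sum_j\ln f(x_{ij};\theta^*_{aw_j})$. By (C2), $\mathbb E[\Lambda_i(z_i)-\Lambda_i(a')]\ge4c_1d$ for some $c_1>0$ and all $a'\ne z_i$. For every $M>0$,
$$|\ln A_{ik}-\Lambda_i(a)|\le C_1\sum_j(\epsilon_0+1-t_{jw_j})(1+x_{ij}^2)\le2C_1M\epsilon_0d+2C_1\sum_j(1+x_{ij}^2-M)_+,$$
and the same bound holds for $(k',a')$. Choose $M$ so that the last term has mean at most $c_1d/4$. Then choose $\epsilon_0\le1$ with $2C_1M\epsilon_0\le c_1/2$.

Call row $i$ typical if the last term is at most $c_1d/2$ and all differences $\Lambda_i(z_i)-\Lambda_i(a')$ are at least $3c_1d$. The conclusion then holds with $c=c_1$, and Bernstein's inequality bounds the failure probability. ∎

For a working cluster $k$, let $k^\circ$ be the main cluster of its class, and define $l^\circ$ likewise. Put
$$\delta_k=\|\hat\mu_{k\cdot}-\hat\mu_{k^\circ\cdot}\|,\qquad\delta'_l=\|\hat\mu_{\cdot l}-\hat\mu_{\cdot l^\circ}\|,\qquad\Gamma=\max_{k,l}\{\hat\pi_k\delta_k^2\vee\hat\rho_l\delta_l'^2\}.$$
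Only the clusters entering $\mathcal Q$ are used in these definitions.

**Lemma 3.** *Suppose the pilot ends with an M-step, its proportions are positive, $\max_{k,l}|\hat\theta_{kl}-\theta^*_{g_r(k)g_c(l)}|\to0$ and $\gamma\to0$.*

*(a) If $\Gamma/\gamma\to0$, then eventually every minimizer of $\mathcal Q$ fuses exactly the clusters of the same class.*

*(b) If $L=L_0$ and $\Gamma/\gamma\to\infty$, then eventually $\tilde K>K_0$.*

*Proof.* Each $\hat\theta_{kl}$ is interior, so it is the weighted mean and variance. Minimizing over the variances turns $\mathcal Q$ into $\sum\hat\pi_k\hat\rho_lQ_{kl}(\mu_{kl})+\mathcal P(\mu)$, where
$$Q_{kl}'(\mu)=(\mu-\hat\mu_{kl})/\lambda_{kl}(\mu),\qquad\lambda_{kl}(\mu)\in[\lambda_{\min},\lambda_{\max}].\tag{2}$$
Since $\mathcal P(\hat\mu)\le C\gamma$, comparison with $\hat\mu$ gives
$$\sum_{k,l}\hat\pi_k\hat\rho_l(\tilde\mu_{kl}-\hat\mu_{kl})^2\le C\gamma.\tag{3}$$
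In particular, different main clusters stay distinct.

(a) Set $\mu'_{kl}=\tilde\mu_{k^\circ l^\circ}$. Define $\Delta_k,\Delta'_l$ from $\tilde\mu$ as $\delta_k,\delta_l'$ were defined from $\hat\mu$. Then
$$|\mu'_{kl}-\tilde\mu_{kl}|\le\Delta_k+\Delta_l',\qquad|\mu'_{kl}-\hat\mu_{kl}|\le C\sqrt\gamma+\delta_k+\delta'_l.$$
Passing from $\tilde\mu$ to $\mu'$ raises the loss and the between-class penalties by at most
$$C\sum_{k,l}\big\{\hat\pi_k\hat\rho_l(\sqrt\gamma+\delta_k+\delta_l')+\gamma\big\}(\Delta_k+\Delta'_l).$$
The coefficient of $\Delta_k$, multiplied by $\delta_k$, is at most $C(\sqrt{\Gamma\gamma}+\Gamma+\gamma\delta_k)=o(\gamma)$. The same holds for columns. Meanwhile the within-class penalties fall by at least $\gamma(\sum_k\Delta_k/\delta_k+\sum_l\Delta_l'/\delta_l')$, where $0/0=0$. Minimality forces all $\Delta_k$ and $\Delta'_l$ to vanish.

(b) Take $k$ with $\hat\pi_k\delta_k^2=\Gamma$. All $\hat\rho_l\ge c$, so by (3) the rows $k$ and $k^\circ$ move by $o(\delta_k)$. They remain distinct from each other and from the other main rows. ∎

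### S.2 Proof of Theorem 4.1

Put $p=2L_0\ge4$ and $r=\sqrt{2\ln n}$. With $x'_{ij}=(x_{ij}-\mu^*_{z_iw_j})/\sqrt{\lambda^*_{z_iw_j}}$, define the i.i.d. vectors
$$Y_i=\Big(d_b^{-1/2}\sum_{j:w_j=b}x'_{ij},\ (2d_b)^{-1/2}\sum_{j:w_j=b}(x_{ij}'^2-1)\Big)_{b\le L_0}\in\mathbb R^p.$$
For a row of class $a$, the likelihood ratio of $\theta_{k\cdot}$ against $\theta^*_{a\cdot}$ is
$$W_u(Y_i)=e^{u\cdot Y_i-\psi(u)},\qquad\psi(u)=\ln\mathbb Ee^{u\cdot Y},$$
where
$$u=\Big(\sqrt{d_b\lambda^*_{ab}}\,(\mu_{kb}-\mu^*_{ab})/\lambda_{kb},\ \sqrt{d_b/2}\,(1-\lambda^*_{ab}/\lambda_{kb})\Big)_{b\le L_0}.\tag{4}$$
Let $Z\sim N(0,I_p)$. We use two consequences of $d\ge n^c$.

**(Y1)** The function $\psi(u)-|u|^2/2$ has zero value, gradient and Hessian at $0$. It and its derivatives of any fixed order are $O(n^{-c})$ on $|u|\le Cr$.

Indeed, $\psi(u)=\sum_bd_b\psi_0(u_b/\sqrt{d_b})$ for a fixed function $\psi_0(v)=|v|^2/2+O(|v|^3)$ that is analytic near zero.

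**(Y2)** If $0\le\Phi(y)\le e^{Cr(r+|y|)}$, then $\mathbb E\Phi(Y)=(1+o(1))\mathbb E\Phi(Z)+O(n^{-2})$. For large $C'$, the region $|y|>C'r$ contributes $O(n^{-2})$ to both expectations.

The last claim is a Chernoff bound using (Y1). Each block of $Y$ has the law of $(Z_1,(V+Z_1^2-d_b)/\sqrt{2d_b})$, where $V$ is an independent chi-square variable with $d_b-1$ degrees of freedom. By Stirling's formula, the densities of $Y$ and $Z$ have ratio $1+o(1)$ on $|y|\le C'r$.

In particular $n\mathbb P(|Y|>r+1)\le r^Ce^{-r}$. So w.h.p. $\max_i|Y_i|\le r+1$.

#### Step 1. Reduction to mixtures

A *configuration* consists of a surjection $g:[K]\to[K_0]$, locations $|u_k|\le r+2$, and weights $\varepsilon_k\ge0$ that sum to one on each $g^{-1}(a)$. Put
$$F_a=\sum_{g(k)=a}\varepsilon_kW_{u_k},\qquad G=\sum_i\ln F_{z_i}(Y_i).$$
In each class, all components except the heaviest are called *surplus*.

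**Lemma 4.** *W.h.p. the VEM estimator defines, through (4) and $\hat\varepsilon_k\propto\hat\pi_k$, a configuration with $G\ge\max G-1/n$. The misclassification bounds of Theorem 4.1(i) hold.*

*Proof.* Call a quantity *tiny* if it is $O(e^{-n^c})$. W.h.p. all rows and columns are typical and $\max x_{ij}^2\le C\ln n$.

By Lemma 1 we may take $g_c$ to be the identity, and then $\sum_{a,k}R_{ak}\|\hat\theta_{k\cdot}-\theta^*_{a\cdot}\|^2\le C\nu$. So the column score $\sum_{i,k}\hat s_{ik}\ln f(x_{ij};\hat\theta_{kb})$ differs from $\sum_i\ln f(x_{ij};\theta^*_{z_ib})$ by $O(n\sqrt\nu\ln n)=o(n)$. Typicality gives $1-\hat t_{jw_j}\le e^{-cn}$ for all $j$. Replacing $\hat t$ by the true labels thus causes only tiny errors. As $\max|Y_i|=o(\sqrt d)$, uniformly in $i,k$,
$$d^{-1}\{\ln A_{ik}-\Lambda_i(z_i)\}=-\sum_b\rho_b^*\mathrm{KL}(\theta^*_{z_ib},\hat\theta_{kb})+o(1).\tag{5}$$

Let $\hat\pi_k>0$. Some row has $\hat s_{ik}\ge\hat\pi_k$, that is, $A_{ik}\ge\sum_{k'}\hat\pi_{k'}A_{ik'}$. Keep only the main cluster of class $z_i$ on the right. Then (5) gives $\hat\theta_{k\cdot}=\theta^*_{z_i\cdot}+o(1)$, and we set $g(k)=z_i$. By Lemma 2,
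$$\hat s_{i'k}\le C\hat\pi_ke^{-cd}\quad\text{whenever }z_{i'}\ne g(k).\tag{6}$$
This proves the row bound and shows that $g(k)=g_r(k)$.

By (6), the M-step says that $\nabla\psi(\hat u_k)$ is a convex combination of the $Y_i$ in class $g(k)$, up to a tiny error. Since $\hat u_k=o(\sqrt d)$ and $|\nabla\psi(u)-u|\le C|u|^2/\sqrt d$ in that range, we get $|\hat u_k|\le r+2$. An empty cluster does not affect $\mathcal J$, and we place it at $u=0$ in class 1.

Let $\mathcal J^*$ be the value of $\mathcal J$ at the truth, and put $\Pi_a=\sum_{g(k)=a}\hat\pi_k$. By (6), $\Pi_a-\pi_a^*$ is tiny. Substituting the E-step for $\hat s$ gives
$$\max\mathcal J=\mathcal J^*+G+\sum_an_a\ln(\Pi_a/\pi_a^*)+\text{tiny}=\mathcal J^*+G+\text{tiny}.$$
Conversely, take any configuration. Its parameters lie in $\Omega$. Use the true column labels, $\pi_k=\pi^*_{g(k)}\varepsilon_k$, and $s_{ik}\propto\varepsilon_kW_{u_k}(Y_i)1\{g(k)=z_i\}$. This point has $\mathcal J=\mathcal J^*+G$. ∎

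#### Step 2. Localization

Put $H_a^2=\mathbb E(\sqrt{F_a(Y)}-1)^2$ and $\mathcal H=\sum_an_aH_a^2$. Then $\mathbb Ee^{G/2}\le e^{-\mathcal H/2}$. When $\max|Y_i|\le r+1$, the function $G$ is $n^C$-Lipschitz in the weights and locations. Markov's inequality on a net of polynomial size therefore shows that w.h.p.
$$G\ge0\ \Longrightarrow\ \mathcal H\le Cr^2.\tag{7}$$

Fix a class and drop its index. Put $\bar u=\sum\varepsilon_ku_k$, $V=\sum\varepsilon_k|u_k|^2$ and $\chi(x)=\min(x,x^2)$. We claim that, if $\mathcal H\le Cr^2$,
$$|\bar u|+V\le CH,\qquad\mathbb E\chi(\varepsilon_kW_{u_k}(Y))\le CH^2\ \text{ whenever }|u_k|\ge1.\tag{8}$$

By (Y1), $\mathbb E[(F-1)Y]=\bar u+o(V)$ and
$$\mathbb E[(F-1)|Y|^2]=\sum_k\varepsilon_k\{|\nabla\psi(u_k)|^2+\operatorname{tr}\nabla^2\psi(u_k)-p\}=V+o(V+|\bar u|).$$
Also $|\mathbb E(F-1)\Phi|\le H\{2\mathbb E(F+1)\Phi^2\}^{1/2}$ for any $\Phi$, and $\mathbb E F|Y|^4\le C(1+r^2V)$. Hence $|\bar u|+V\le CH(1+r\sqrt V)$. As $r^2H\to0$, the first claim follows.

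For the second, apply $e^x\ge1+x$ to the other components, and use $\varepsilon_k(1+|u_k|)\le2V$. This gives
$$\varepsilon_kW_{u_k}\le(F-1)_++CH(1+|Y|).$$
Now use $\chi(x+y)\le4\chi(x)+4\chi(y)$ and $\chi(|F-1|)\le C(\sqrt F-1)^2$.

#### Step 3. A maximal inequality

We bound likelihood ratios through their derivatives, in the manner of Ibragimov and Has'minskii (1981). Applying the fundamental theorem of calculus in each coordinate gives
$$\sup_{[0,1]^m}|\Phi|\le\sum_{I\subset[m]}\int|\partial_I\Phi|.\tag{9}$$
Below, $\partial$ denotes any nontrivial mixed derivative of order at most two in each coordinate.

**Lemma 5.** *Let $F_i(\cdot;v)$, $v\in[0,1]^m$, be positive densities with respect to the law of $Y_i$. Suppose they are smooth in $v$, with $\mathbb E\partial F_i=0$ and $\sum_i\mathbb E(\partial F_i)^2/F_i\le B$ for all $\partial$ and $v$, where $B\ge1$. Put $\mathcal L=\prod_iF_i(Y_i;v)$ and $\mathcal H(v)=\sum_i\mathbb E(\sqrt{F_i}-1)^2$. Then, with constants depending only on $m$,*
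$$\mathbb E\sup_v\mathcal L\le CB^C,\qquad\mathbb P(\exists v:\mathcal L\ge1,\ \mathcal H(v)\ge h)\le CB^Ce^{-ch}.$$

*Proof.* By the product rule, $\partial\mathcal L/\mathcal L$ is a sum of boundedly many expressions
$$\sum_{i_1,\dots,i_k\text{ distinct}}\ \prod_{j\le k}\frac{\partial^{(j)}F_{i_j}}{F_{i_j}}.$$
Under the law with density $\mathcal L$, the factors are centered, and they are independent for different rows. In the second moment, only pairs of tuples with the same index set contribute. So the second moment is at most $k!B^k$, and $\mathbb E|\partial\mathcal L|\le CB^C$. By (9), $\mathbb E\sup(\mathcal L+|\nabla\mathcal L|)\le CB^C$.

For $A\ge1$, take a $1/(2A)$-net of $\{\mathcal H\ge h\}$ inside that set. If $\sup|\nabla\mathcal L|\le A$ and $\mathcal L\ge1$ somewhere in the set, then $\mathcal L\ge1/2$ at a net point. At such a point $\mathbb E\sqrt{\mathcal L}\le e^{-h/2}$. The probability is therefore at most $CB^C/A+CA^me^{-h/2}$. Take $A=e^{h/(2m+2)}$. ∎

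#### Step 4. Surplus components lie in an annulus

Let
$$\mathcal M=\{u:\sqrt r\le|u|\le r/2-\sqrt r\}.$$
Call a configuration *regular* if all surplus locations lie in $\mathcal M$ and those of the same class are at least $\sqrt r$ apart.

**Lemma 6.** *W.h.p. every irregular configuration has $G<(pq-\frac14)\ln r$.*

*Proof.* Fix $1\le h\le Cr^2$. We cover the irregular configurations with $\mathcal H\le h$ by $O(r^{pq-1/2})$ smooth images of cubes, called *charts*, on which Lemma 5 applies with $B=Ch$.

Put $N_u(y)=W_u(y)-1-u\cdot y$. Giving the heaviest component of a class the index $0$, we have
$$F=1+\bar u\cdot y+\varepsilon_0N_{u_0}+\sum_{k\text{ surplus}}\varepsilon_kN_{u_k}.\tag{10}$$
We first build charts for one surplus component $(\varepsilon,u)$.

*Components with $|u|\le1$.* For each dyadic $\varrho\in[n^{-1/4},1]$, set
$$u=\varrho v,\quad v\in[-1,1]^p,\qquad\varepsilon=v_0\min(1,C\sqrt{h/n}\,\varrho^{-2}).$$
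Here $v_0$ ranges over one of $4K^2$ equal subintervals of $[0,1]$. By (8), these $O(r^2)$ charts cover all such components.

On each chart, $\varepsilon$ and its derivatives are $O(1)$, while $\varepsilon u$ and its derivatives are $O((h/n)^{1/4})$. Since $N_u$ and $\nabla_uN_u$ vanish at $u=0$, the derivatives of $\varepsilon N_u$ are $O(\sqrt{h/n})e^{C|y|}$.

*Components with $|u|\ge1$.* Choose a center $u^\circ$ with $\ell=|u^\circ|\in[1,r+2]$, and rotate coordinates so that it lies on the first axis. Put $X^\circ(y)=e^{\ell(y_1-\tau)}$, where $\tau$ is chosen so that $n\mathbb E\chi(X^\circ(Z))=h$. Let $\mathbb Q$ be the law of $Z$ reweighted by $\chi(X^\circ)$, and let $\varphi$ be the standard normal density.

Under $\mathbb Q$ the coordinates are independent and $y_2,\dots,y_p$ are standard normal. The density of $y_1$ is proportional to
$$\varphi(y_1)\exp\min\{\ell(y_1-\tau),\,2\ell(y_1-\tau)\}.$$
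It is 1-strongly log-concave with mode $\tau^*=\operatorname{median}(\ell,\tau,2\ell)$. So $|y_1-\tau^*|$ is stochastically smaller than $|Z_1|$.

More is true in the zone $r/2+\sqrt r\le\ell\le r-\sqrt r$. At the trial values $\tau=r\pm1$, the quantity $n\mathbb E\chi(X^\circ(Z))$ lies between $cn\varphi(\tau)/r$ and $2n\varphi(\tau)$, and $n\varphi(r\pm1)\asymp e^{\mp r}$. By monotonicity, the actual $\tau$ satisfies $|\tau-r|\le1$. Hence $\tau^*=\tau$, and the log-density falls with slope at least $\sqrt r-1$ on both sides of $\tau$.

Put $\beta=\sqrt r/8$ in this zone and $\beta=1$ elsewhere. In both cases,
$$\mathbb E_{\mathbb Q}e^{3\Xi}\le C,\qquad\Xi(y):=\beta|y_1-\tau^*|+\sum_{j\ge2}|y_j|.\tag{11}$$
For $v_0\in[0,1]$ and $v\in[-1,1]^p$, define the chart by
$$u=u^\circ+(\beta v_1,v_2,\dots,v_p),\qquad\varepsilon W_u=v_0^4X,$$
$$X=C_2X^\circ\exp\Big\{\beta v_1(y_1-\tau^*)+\sum_{j\ge2}v_jy_j\Big\}.$$
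This is well defined because $X=\varepsilon^+W_u$ with $\varepsilon^+=X(0)e^{\psi(u)}$. By (11), for large $C_2$,
$$cC_2h\le n\mathbb E\chi(X(Z))\le CC_2^2h.$$
By (8) and (Y2), a large constant $C_2$ therefore makes the chart contain every admissible weight at each of its locations.

A Gaussian change of measure gives $\mathbb E\chi(X(Z))\ge c\varepsilon^+\min(1,\varepsilon^+e^{|u|^2/2})$. Hence
$$\varepsilon^+\le Ch/n+C\sqrt{h/n}\,e^{-|u|^2/4}.$$
Derivatives of $\ln\varepsilon^+$ are at most $C\ell^C$, and $|u|\ge\ell/2-C$. Thus $\varepsilon$, $\varepsilon u$ and their derivatives are $O(\sqrt{h/n})$. Finally, $v_0$ is differentiated at most twice, so
$$\frac{\{\partial(v_0^4X)\}^2}{1+v_0^4X}\le C(1+\Xi)^C\chi(X)\le Ce^{3\Xi}\chi(X^\circ).\tag{12}$$

*Product charts.* Choose a class and a chart for each surplus component. In each class, let $\bar u$ range over a cube of side $C\sqrt{h/n}$ centered at zero, and set
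$$\varepsilon_0=1-\sum_{k\text{ surplus}}\varepsilon_k,\qquad u_0=\Big(\bar u-\sum_{k\text{ surplus}}\varepsilon_ku_k\Big)\Big/\varepsilon_0.$$
Keep only the products that contain a point with $\varepsilon_0\ge1/K$ in every class. On these, $\varepsilon_0\ge1/(2K)$ throughout.

Then $u_0$ and its derivatives are $O((h/n)^{1/4})$. So the derivatives of $\varepsilon_0N_{u_0}$ are $O(\sqrt{h/n})e^{C|y|}$. Moreover $F\ge ce^{-|u_0||y|}(1+\sum_{k\text{ surplus}}\varepsilon_kW_{u_k})$, and $e^{|u_0||y|}\le2$ on $|y|\le C'r$. Combining (10)–(12) with (Y2) gives $\mathbb E(\partial F)^2/F\le Ch/n$. So $B=Ch$.

*Counting.* The charts needed for one component are as follows.

| Range of $\lvert u\rvert$ | Number of charts |
|---|---|
| $[0,\sqrt r]$ | $O(r^2+r^{p/2})$ |
| $[\sqrt r,\ r/2-\sqrt r]$ | $O(r^p)$ |
| $[r/2-\sqrt r,\ r/2+\sqrt r]$ and $[r-\sqrt r,\ r+2]$ | $O(r^{p-1}\sqrt r)$ |
| $[r/2+\sqrt r,\ r-\sqrt r]$ | $O(r^{p-1}\cdot r/\beta)$ |

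Since $p\ge4$, locations outside $\mathcal M$ need $O(r^{p-1/2})$ charts. A pair in $\mathcal M$ at distance below $\sqrt r$ needs $O(r^{p+p/2})$ pairs of charts. This gives the total $O(r^{pq-1/2})$.

Apply the first bound of Lemma 5 with $h=(\ln r)^2$. Apply the second to the dyadic shells $h/2\le\mathcal H\le h$ between $(\ln r)^2$ and $Cr^2$. With (7), the probability that the lemma fails is at most
$$Cr^{-1/4}(\ln r)^C+r^Ce^{-c(\ln r)^2}+o(1)\to0.\qquad∎$$

#### Step 5. Expansion at regular configurations

Call a quantity *negligible* if it is $O(e^{-cr})$, uniformly and w.h.p. Fix a class $a$ of size $m$; sums over $i$ now run over this class. Put
$$\sigma_u^2=\mathbb EW_u^2=e^{|u|^2}(1+O(n^{-c})),$$
$$S(a,u)=\sum_i\frac{W_u(Y_i)-1}{\sqrt m\,\sigma_u},\qquad e_u(y)=\frac{W_u(y)1\{|y|\le r+1\}}{\sqrt m\,\sigma_u}.$$
For $u,u'$ within a bounded distance of $\mathcal M$, we have $\sigma_u\ge e^{cr}$ and
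$$e_u\le Ce^{|u|-(r/2-|u|)^2}\le e^{-cr},\qquad m\mathbb Ee_ue_{u'}=e^{-|u-u'|^2/2}+O(e^{-cr}).\tag{13}$$
For the second relation, tilt by $u+u'$. Since $|u+u'|\le r-2\sqrt r+C$, (Y2) shows that the truncation removes tilted probability $O(e^{-cr})$.

By Cauchy–Schwarz, truncation changes the mean of $S(a,u)$ by at most $\{m\mathbb P(|Y|>r+1)\}^{1/2}$. Therefore
$$S(a,u)=\sum_i\{e_u(Y_i)-\mathbb Ee_u\}+\text{negligible}.\tag{14}$$

Derivatives of $e_u$ in $u$ are bounded by $r^Ce_u$. Applying (9) on $r^C$ unit cubes, followed by Markov's inequality, gives three uniform statements.

- The sum in (14) has gradient at most $r^C$ w.h.p., because its derivatives are centered with variance at most $r^C$.
- The quantity $\sum_ie_u(Y_i)e_{u'}(Y_i)-e^{-|u-u'|^2/2}$ is negligible, because the sum and its derivatives have variance $O(e^{-cr})$.
- The quantity $m^{-1/2}\sum_ie_u(Y_i)$ is negligible, because it and its derivatives have absolute mean at most $r^C/\sigma_u$.

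For a surplus component, put $\alpha_k=\sqrt m\,\varepsilon_k\sigma_{u_k}$. A regular configuration with $\mathcal H\le Cr^2$ satisfies
$$\alpha_k\le r^2,\qquad|u_0|\le r^2/\sqrt m.\tag{15}$$
Indeed, $\alpha_k>r^2$ would give $m\mathbb E\chi(\varepsilon_kW_{u_k})\ge r^4m\mathbb Ee_{u_k}^2\sim r^4$, contrary to (8). The bound on $u_0$ then follows from $|\bar u|\le Cr/\sqrt n$.

Now take any regular configuration satisfying (15). Write $F(Y_i)=W_{u_0}(Y_i)(1+b_i)$, where
$$b_i=\sum_{k\text{ surplus}}\big\{\alpha_ke_{u_k}(Y_i)(1+O(r^3/\sqrt m))-\varepsilon_k\big\}.$$
Both $\max|b_i|$ and $\sqrt m\,\varepsilon_k$ are negligible. By the statements above and the separation of the locations, $\sum_ib_i=\sum_k\alpha_kS(a,u_k)$ and $\sum_ib_i^2=\sum_k\alpha_k^2$, up to negligible errors.

Expand $\ln(1+b_i)$ and sum over the classes. With $\zeta_k=(g(k),u_k)$,
$$G=G^0+\sum_{k\text{ surplus}}\{\alpha_kS(\zeta_k)-\alpha_k^2/2\}+\text{negligible}.\tag{16}$$
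Here $G^0$ depends only on the main locations $u_0$, and it vanishes when they are zero.

#### Step 6. The highest peaks of $S$

Let $\mathcal D=[K_0]\times\mathcal M$, with different classes at infinite distance. For each class, convolve an independent white noise with the kernel $e^{-|y|^2}1\{|y|\le(\ln r)/2\}$, normalized in $L^2$. This gives a stationary Gaussian field $\xi$ with unit variance and dependence range $\ln r$. Its covariance is $e^{-|u-u'|^2/2}+O(e^{-c(\ln r)^2})$. Sample it on a grid of mesh $r^{-A}$, with $A$ large, and extend it as a constant on each grid cell.

We use Yurinskii's coupling (Pollard, 2002, Chapter 10, Theorem 10). Consider independent centered vectors in $\mathbb R^k$ whose third absolute moments sum to $\beta_3$. For $\delta>0$, their sum can be coupled with a centered Gaussian vector of the same covariance so that the distance exceeds $3\delta$ with probability at most $CB(1+|\ln B|/k)$, where $B=k\beta_3/\delta^3$.

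For the grid values of the sum in (14), we have $k\le r^C$, and $\beta_3\le r^Ce^{-cr}$ by (13). The covariance can then be changed to that of $\xi$ at a cost smaller than any power of $1/r$, because $\|\Sigma^{1/2}-\Sigma'^{1/2}\|\le\|\Sigma-\Sigma'\|^{1/2}$ in operator norm. With the gradient bound, we obtain a coupling in which w.h.p.
$$\sup_{\mathcal D}|S-\xi|\le\delta:=r^{-2p},\qquad\sup_{\mathcal D}|S|\le r.\tag{17}$$

Place in $\mathcal D$ a periodic array of cubes of side $r^{1/4}$, aligned with the grid and separated by gaps of width $2\ln r$. There are $N\asymp r^{3p/4}$ cubes. The maxima $M_1,\dots,M_N$ of $\xi$ on them are i.i.d. with a continuous law. Choose $y_n$ with $\mathbb P(M_1>y_n)=(\ln r)/N$. W.h.p. the following hold.

(a) *At least $q+1$ maxima exceed $y_n$.* Their number is binomial with mean $\ln r$.

(b) *The corresponding cubes are more than $3\sqrt r$ apart.* The expected number of closer pairs is $O(r^{-p/2}\ln^2r)$.

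(c) *On the rest of $\mathcal D$, outside the $N$ cubes, $\xi\le y_n$.* Each cube contains $c(r^{1/4}/\ln r)^p$ independent small cubes of side $\ln r$. So a small cube has an exceedance with probability at most $C(\ln r)^{p+1}r^{-p}$. The rest of $\mathcal D$ is covered by $O(r^{p-1/5})$ small cubes.

(d) *Any two of the $M_j$ differ by more than $3\delta$.* The maximum of $k$ jointly Gaussian standard variables lies within $\epsilon$ of a given point with probability at most $4\epsilon(1+\sqrt{2\ln k})$ (Chernozhukov, Chetverikov and Kato, 2015, Theorem 3). It remains to note that $N^2\delta\sqrt{\ln r}\to0$.

The bound in (c), applied to a single point, also gives $y_n^2\ge(2p-o(1))\ln r$.

#### Step 7. Conclusion

Place the surplus components at the peaks of the $q$ highest cubes, with $\alpha_k=S(\zeta_k)$ and all main locations zero. By (16), this configuration has $G\ge(pq-o(1))\ln r$. By Lemmas 4 and 6, the fitted configuration is therefore regular. In particular it has no empty cluster, and by (7) it satisfies (15).

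Fix a fitted surplus component $k$. By (b), one of the $q$ highest cubes is at distance at least $\sqrt r$ from the other $q-1$ surplus components. Move component $k$ to the peak $\zeta$ of that cube, with amplitude $S(\zeta)$, and keep all other locations and amplitudes. Lemma 4 and (16) give
$$\hat\alpha_kS(\hat\zeta_k)-\hat\alpha_k^2/2\ge S(\zeta)^2/2-\text{negligible}.$$
It follows that $\hat\alpha_k\ge1/r$ and $\xi(\hat\zeta_k)\ge\xi(\zeta)-3\delta$. By (a), (c) and (d), $\hat\zeta_k$ lies in one of the $q$ highest cubes. By regularity, different surplus components lie in different cubes.

The $q$ highest cubes form a uniformly random subset of the $N$ cubes. After scaling by $2/r$, the cubes shrink and equidistribute over $[K_0]$ times the unit ball. By (4), $U_k=2\hat u_k/r+o_p(1)$. This proves (ii).

Since $1/r\le\hat\alpha_k\le r^2$, we have $\hat\pi_k=n^{-1/2+o_p(1)}e^{-|\hat u_k|^2/2}$. This proves (iii).

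Number the main clusters $1,\dots,K_0$. The mean coordinates of $U_k$ have a continuous limit law, so (ii), (iii) and (15) give, for $k>K_0$,
$$\delta_k^2=d^{-1}n^{o_p(1)},\qquad\hat\pi_k\delta_k=o_p((nd)^{-1/2}).\tag{18}$$
By the M-step and (6), $\sum_{g(k)=a}\hat\pi_k\hat\mu_{kb}=\Pi_a\mu^\circ_{ab}$ up to a tiny error. With (18), this completes (i). ∎

### S.3 Proof of Theorem 4.2

By Theorem 4.1 and (18),
$$\frac{\ln(\Gamma/\gamma)}{\ln n}=\frac14\Big(\tau_n-\min_{k>K_0}|U_k|^2\Big)+o_p(1).$$
The minimum has a continuous limit law, with survival function $(1-x^{L_0})^q$ on $[0,1]$. So w.h.p. either $\Gamma/\gamma\le1/\ln n$ or $\Gamma/\gamma\ge\ln n$, and the first event has probability $(1-\bar\tau_n^{L_0})^q+o(1)$. Lemma 3 proves (i).

For (ii), the fused parameters are consistent by (3). Lemma 2 then gives the misclassification bounds.

Restrict $\mathcal Q$ to matrices that are constant within classes. The restricted penalty is smooth near $\tilde\mu$, with gradient $O(\gamma)$. It is homogeneous of degree one, so $\langle\nabla\mathcal P(\tilde\mu),\tilde\mu\rangle=\mathcal P(\tilde\mu)\ge c\gamma$. Thus $\|\nabla\mathcal P(\tilde\mu)\|\asymp\gamma$. By (2), (18) and Theorem 4.1(i), the first-order condition reads
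$$c_{ab}(\tilde\mu_{ab}-\mu^\circ_{ab})=-\partial\mathcal P(\tilde\mu)/\partial\mu_{ab}+o_p((nd)^{-1/2}),\qquad c\le c_{ab}\le C.$$
Both directions of the equivalence follow. ∎

### S.4 Proof of Theorem 4.3

*Part (i).* We have $\kappa\to0$, so the main clusters are retained. Since $R_{g_r(k)k}\ge\hat\pi_k/K_0$, and likewise for columns, (1) gives, for retained $k,l$,
$$|\hat\theta_{kl}-\theta^*_{g_r(k)g_c(l)}|^2\le\frac{C\nu}{\hat\pi_k\hat\rho_l}\le\frac{C\nu}{\kappa^2}=C\gamma.$$
The first inequality also gives $\Gamma\le C\nu/\kappa=C\sqrt{\nu\gamma}=o(\gamma)$. Lemma 3(a) proves (i).

*Part (ii).* Label each fused cluster by its class. By Lemma 1(b), the starting assignments of Step III misclassify a fraction $O(\nu+\kappa)=o(1)$. By Lemma 2 and Markov's inequality, w.h.p. the fractions of atypical rows and columns are at most $e^{-cd}$ and $e^{-cn}$.

Suppose both current misclassified fractions are at most a small constant $\epsilon_1$. By Lemma 1(a), the M-step gives parameters within $C(\epsilon_1+\sqrt\nu)\le\epsilon_0$ of $\theta^*$, and proportions at least $c_0/2$. By Lemma 2, the next E-step gives misclassified fractions at most $e^{-cd}$ and $e^{-cn}$. These are below $\epsilon_1$. By induction, (ii) holds at every iteration and at every limit point.

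*Part (iii).* In this region the updates are continuous, and each is the unique maximizer of $\mathcal J$ over its block. Since $\mathcal J$ increases along the iterations, a full cycle cannot increase it at a limit point. Every limit point is therefore a fixed point.

The fixed-point equations are symmetric in rows and columns. Passing to subsequences, we may assume $n\ge d$. Then w.h.p. all columns are typical and $\max x_{ij}^2\le C\ln n$. So $1-\check t_{jw_j}\le e^{-cn}$ for all $j$, and replacing $\check t$ by the true labels changes the row equations by $O(e^{-cn})$.

Let $y_i=(d_b^{-1}\sum_{j:w_j=b}T(x_{ij}))_{b\le L_0}$. Use the smooth coordinates $\vartheta_a=\pi_a(1,(\mathbb E_{\theta_{ab}}T)_b)$. The oracle estimator becomes $\vartheta_a^\circ=n^{-1}\sum_{i:z_i=a}(1,y_i)$. It has mean $\vartheta^*$, and $\vartheta^\circ-\vartheta^*=O_p(n^{-1/2})$.

Let $s_{ia}(\vartheta)$ be the row E-step with the true column labels, and put
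$$\Psi_a(\vartheta)=\frac1n\sum_i\big(s_{ia}(\vartheta)-1\{z_i=a\}\big)(1,y_i).$$
The fixed-point equation is
$$\check\vartheta-\vartheta^\circ=\Psi(\check\vartheta)+O(e^{-cn}).\tag{19}$$

Let $f_a$ be the density of a row of class $a$. Then $s_{ia}(\vartheta^*)$ is $\pi_a^*f_a/\sum_{a'}\pi^*_{a'}f_{a'}$ evaluated at row $i$. The denominator is exactly the average of the $n$ row densities. Hence
$$\frac1n\sum_i\mathbb E\big[s_{ia}(\vartheta^*)(1,y_i)\big]=\pi_a^*\int(1,y)f_a=\vartheta_a^*.$$
That is, $\mathbb E\Psi(\vartheta^*)=0$, whatever the arrangement of the labels.

By Lemma 2, on a small fixed ball around $\vartheta^*$,
$$1-s_{iz_i}(\vartheta)\le\varsigma_i:=Ce^{-cd}+1\{\text{row }i\text{ is atypical}\}.$$
The $y_i$ have bounded moments of every order. So independence of the rows and Cauchy–Schwarz give $\Psi(\vartheta^*)=O_p(n^{-1/2}e^{-cd})$.

Differentiating the E-step gives $|\nabla s_{ia}|\le Cd(1+|y_i|)(1-s_{iz_i})$. The Lipschitz constant of $\Psi$ on the ball is therefore at most
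$$\frac{Cd}n\sum_i\varsigma_i(1+|y_i|)^2=O_p(e^{-cd}).$$
By (ii) and Lemma 1(a), $\check\vartheta$ lies in the ball w.h.p. Equation (19) now yields
$$|\check\vartheta-\vartheta^\circ|\le O_p(n^{-1/2}e^{-cd})+O_p(e^{-cd})\big(|\check\vartheta-\vartheta^\circ|+n^{-1/2}\big).$$
Thus $\sqrt{nd}\,|\check\vartheta-\vartheta^\circ|=O_p(e^{-cd})$, with a smaller $c$. The map $\vartheta\mapsto\theta$ is smooth, so the same bound holds for $\check\theta-\theta^\circ$. The central limit theorem for the independent true blocks completes the proof. ∎
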